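# The Expected Frequencies of $n$ Draws Determine the Frequency Law of $n^3/\log^2 n$ Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

The *frequencies of frequencies* of a sample count the classes that appear once, twice, and so on. Lee and Böhme showed that their expected values nearly fix the expected missing mass. We ask how much more of the future they fix. If two populations have the same expected frequencies at sample size $n$, we show that the *entire laws* of their frequencies remain close in total variation up to sample size of order $n^3/\log^2 n$. No assumption is made on the probabilities or on the number of classes, and the order is optimal, including the logarithm. We also treat approximate agreement. To force two laws together at size $n$ itself, accuracy $e^{-C\log^2 n}$ in the expected frequencies suffices, while $e^{-c\log^2 n}$ does not. Both limits are attained by testing whether the number of classes above a given count is even or odd.

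## 1 Introduction

Suppose two populations are expected to produce the same number of singletons, doubletons, and so on in $n$ draws. For how long must we keep sampling before we can tell them apart without reading the class labels? Until that point, every label-free assessment of coverage or saturation behaves alike on the two populations. A missing-mass estimator tuned to one of them is also tuned to the other.

### 1.1 Background

Let $p$ be a distribution on a finite set $\mathcal X$ of arbitrary size $S$, with zero probabilities allowed. Let $X^m$ consist of $m$ independent draws. Write $\Phi_k(m)$ for the number of classes seen exactly $k$ times and $M_k$ for their total probability, so that $M_0$ is the missing mass. Following Good (1953), put
$$f_k^p(m)=\mathbb E_p\Phi_k(m)=\binom mk\sum_x p_x^k(1-p_x)^{m-k}.$$
The *frequency law* is the law of $(\Phi_1(m),\dots,\Phi_m(m))$. We write $d_m(p,q)$ for the total variation distance between the frequency laws under $p$ and $q$.

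Given the frequencies, the partition of the draws into classes is uniform among partitions with those block sizes. Hence
$$d_m(p,q)=\max_\chi|\mathbb E_p\chi-\mathbb E_q\chi|,\tag{1}$$
where $\chi:\mathcal X^m\to[0,1]$ ranges over functions invariant under relabeling. In particular, $d_m$ is nondecreasing in $m$.

The polynomials $t^k(1-t)^{n-k}$, $1\le k\le n$, have the same span as $t,\dots,t^n$. Thus $p$ and $q$ share their expected frequencies at size $n$ exactly when they share their first $n$ power sums. In that case $d_n(p,q)=0$, because $\mathbb E_p\chi$ is a symmetric polynomial of degree $n$.

**Expected missing mass.** Lee and Böhme (2025) express $\mathbb E M_k$ at size $n$ through $f_1(n),\dots,f_n(n)$, with a remainder of magnitude $\binom nk\sum_xp_x^{n+1}$. They then search for distribution-specific estimators and transfer them to larger samples. Good and Toulmin (1956) and Harris (1959) extrapolate expected coverage by series and by moment bounds. These formulas concern expectations.

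**Extrapolation from one sample.** When the frequencies are observed with sampling noise, the number of new classes can be predicted up to size of order $n\log n$ and no further (Orlitsky et al., 2016; Valiant and Valiant, 2016).

**From expectations to laws.** Lower bounds in property testing often deduce closeness of frequency laws from closeness of moments or expected frequencies. They use Poisson approximation (Raskhodnikova et al., 2009; Valiant, 2011) or Gaussian approximation (Valiant and Valiant, 2011), and apply to classes with small expected counts. Han and Niles-Weed (2024) and Han et al. (2025) compare a randomly relabeled population with an independent model, in $\chi^2$-divergence and in estimation risk, respectively. We know of no earlier bound of the kind proved below that holds for unrestricted $p$ and $q$.

**Complexity of frequency laws.** Acharya et al. (2012) and Han and Shiragur (2021) cover the frequency laws at size $m$ by $\exp(\tilde O(m^{1/3}))$ representatives. This suggests about $m^{1/3}$ effective parameters. Their coverings use weaker notions of approximation, and they do not identify the parameters with the expected frequencies of a smaller sample.

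### 1.2 Contribution of the Paper

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Our first result answers the opening question.

**Theorem 1.1.**

(a) *If $f_k^p(n)=f_k^q(n)$ for $1\le k\le n$, then for every $m>n$,*
$$d_m(p,q)\le Cm^4\exp\big(-c\sqrt{n^3/m}\big).$$

(b) *For every $n$, there is such a pair on $n+1$ classes with*
$$d_m(p,q)\ge c\exp\big(-C\sqrt{n^3/m}\big)\quad\text{for all }m>n.$$
*For these pairs, $d_m(p,q)\to1$ as $n\to\infty$ whenever $m\ge Cn^3/\log^2n$.*

The worst-case distance therefore passes from $0$ to $1$ at $m\asymp n^3/\log^2n$. Our second result allows errors in the expected frequencies.

**Theorem 1.2.**

(a) *Let $1\le u\le n$. If $|f_k^p(n)-f_k^q(n)|\le e^{-u}$ for $1\le k\le n$, then for every $m\ge n$,*
$$d_m(p,q)\le Cm^4\exp\big(-c\sqrt{un/m}\big).$$

(b) *If $\log(5n)\le u\le\sqrt n/2$, there is such a pair with $d_m(p,q)\ge c\exp(-C\sqrt{un/m})$ for all $m\ge n$. For these pairs, $d_m(p,q)\to1$ as $n\to\infty$ whenever $m\ge\max(n,Cun/\log^2n)$.*

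Taking $m=n$ shows that the mean of the frequency vector determines its law once it is known to accuracy $e^{-C\log^2n}$. No polynomial accuracy is enough.

Theorem 1.1 also shows how little of a population matters to a distribution-specific estimator.

**Corollary 1.3.** *For every $A>0$ there is $C_A$ with the following property. Let $m\ge2$, and suppose $p$ and $q$ share their expected frequencies at some size $n\ge C_A(m\log^2m)^{1/3}$. Then every label-invariant, $[0,1]$-valued estimator of $M_k$ from $m$ draws has the same bias and mean squared error under $p$ and $q$, up to $m^{-A}$.*

## 2 Dependence of the Frequency Law on the Population

We control $d_m$ through a single analytic function. For $z\notin[0,1]$, let $\operatorname{dist}(z)$ be its distance from $[0,1]$, and define
$$L(z)=\sum_x\log(1-p_x/z)-\sum_x\log(1-q_x/z),\qquad \log(1-a/z)=-\int_0^a\frac{dt}{z-t}.$$
For $\eta>0$, the curve $\Gamma_\eta=\{\sin^2(\theta+i\eta):0\le\theta<\pi\}$ is an ellipse with foci $0$ and $1$. Put $H(\eta)=\max_{\Gamma_\eta}|L|$. The identity
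$$\sin^2\vartheta-\sin^2\alpha=\sin(\vartheta-\alpha)\sin(\vartheta+\alpha)\tag{2}$$
gives $\operatorname{dist}(z)\ge\eta^2$ on $\Gamma_\eta$, and hence $H(\eta)\le2/\eta^2$.

**Theorem 2.1.** *There is an absolute $c_0\in(0,1/3]$ such that, for all $p$, $q$ and $m$,*
$$d_m(p,q)\le Cm^3H(m^{-1/2})^{c_0}.$$

The argument moves $p$ to $q$ and follows the expected value of a test along the way.

**A path between populations.** The first lemma supplies a path whose velocity is controlled by $L$ at every instant. It is proved in Appendix A.

**Lemma 2.2.** *Let $p$ and $q$ be sorted increasingly, with $2S$ distinct positive entries. There is a piecewise smooth path $y(s)$, $0\le s\le1$, of probability vectors from $p$ to $q$, monotone in each coordinate, along which*
$$\Big|\sum_x\frac{\dot y_x}{z-y_x}\Big|\le\frac{(1+|z|)^2}{\operatorname{dist}(z)^2}\,|L(z)|\qquad(z\notin[0,1]).$$

**The gradient of a test.** For $\chi$ as in (1), define the symmetric polynomial
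$$F(y)=\sum_{x_1,\dots,x_m}\chi(x_1,\dots,x_m)\,y_{x_1}\cdots y_{x_m}.$$
Its partial derivatives at a given point are nearly the values of one analytic function. Appendix B proves this in the following form.

**Lemma 2.3.** *For every probability vector $y$ and integer $\ell\ge1$, there is an entire function $Q$ such that*
$$\max_x|\partial_xF(y)-Q(y_x)|\le Cm\ell e^{-\ell},\qquad \max_{\Gamma_{1/\sqrt m}}|Q|\le Cme^{C\ell}.$$

**Combining the lemmas.** Both sides of Theorem 2.1 are continuous in $p,q$ and unchanged by sorting. We may therefore assume the hypothesis of Lemma 2.2, and also that $H=H(m^{-1/2})$ lies in $(0,1)$.

At each point of the path, take $Q$ from Lemma 2.3. On $\Gamma_{1/\sqrt m}$ we have $|z|\le3$ and $\operatorname{dist}(z)\ge1/m$, and the curve has bounded length. Thus
$$\Big|\sum_x\dot y_xQ(y_x)\Big|=\Big|\frac1{2\pi i}\oint_{\Gamma_{1/\sqrt m}} Q(z)\sum_x\frac{\dot y_x}{z-y_x}\,dz\Big|\le Cm^3e^{C\ell}H.$$
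Monotonicity gives $\int_0^1\sum_x|\dot y_x|\,ds\le2$. Integrating $\frac d{ds}F(y(s))$ therefore yields
$$|F(p)-F(q)|\le Cm\ell e^{-\ell}+Cm^3e^{C\ell}H.$$
Choose $\ell=\lceil\log(1/H)/(C+1)\rceil$ and maximize over $\chi$. The resulting exponent of $H$ may be decreased to at most $1/3$. **This proves Theorem 2.1.**

## 3 From Expected Frequencies to Frequency Laws

### 3.1 Equal Expected Frequencies

Let $A_p(z)=\prod_x(1-p_x/z)=\sum_j(-1)^je_j(p)z^{-j}$. The elementary symmetric polynomials satisfy $0\le e_j(p)\le1/j!$. By Newton's identities, $e_j(p)=e_j(q)$ for $j\le n$. Where $\operatorname{dist}(z)\ge9/n$, we obtain
$$|A_p(z)-A_q(z)|\le\sum_{j>n}\frac{(n/9)^j}{j!}\le(e/9)^n,\qquad |A_q(z)|\ge e^{-1/\operatorname{dist}(z)}\ge e^{-n/9}.$$
Since $e^{10/9}/9<1/e$, it follows that $|e^{L(z)}-1|\le e^{-n}$. This region is connected and $L(\infty)=0$, so $|L|\le2e^{-n}$ throughout it. In particular, $H(3/\sqrt n)\le2e^{-n}$.

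By the three-lines theorem applied to $L(\sin^2\vartheta)$, the function $H$ is log-convex. We interpolate at $1/\sqrt m$ between $H(1/(2\sqrt m))\le8m$ and the preceding bound. The latter receives weight at least $\frac16\sqrt{n/m}$, so
$$H(m^{-1/2})\le8m\exp\big(-\tfrac16\sqrt{n^3/m}\big).$$
**With Theorem 2.1, this proves Theorem 1.1(a).**

### 3.2 Nearly Equal Expected Frequencies

Let $T_j$ be the Chebyshev polynomial of the first kind, and put
$$\tau_j=\sum_x[1-T_j(1-2p_x)]-\sum_x[1-T_j(1-2q_x)].$$
For $z=\sin^2\vartheta$ with $\operatorname{Im}\vartheta>0$, set $w=e^{2i\vartheta}$. Then
$$1-\frac tz=\frac{1-2w(1-2t)+w^2}{(1-w)^2}.$$
The expansion $\log(1-2w\xi+w^2)=-2\sum_{j\ge1}w^jT_j(\xi)/j$ gives
$$L(z)=2\sum_{j\ge1}\tau_jw^j/j.\tag{3}$$
We always have $|\tau_j|\le2j^2$, because $0\le1-T_j(1-2t)\le2j^2t$.

For $j\le n$, write $T_j(1-2t)=\sum_k\beta_k\binom nkt^k(1-t)^{n-k}$. Here $\beta_0=1$, and Appendix C shows that $|\beta_k|\le(n+1)e^{j^2/n}$. For $j\le J:=\sqrt{un/2}$, this implies
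$$|\tau_j|=\Big|\sum_{k=1}^n(1-\beta_k)\big(f_k^p(n)-f_k^q(n)\big)\Big|\le3n^2e^{-u/2}.$$
On $\Gamma_{1/\sqrt m}$ we have $|w|=e^{-2/\sqrt m}$. Split (3) at $J$ and use $\sum_jje^{-j/\sqrt m}\le m$ to get
$$H(m^{-1/2})\le6n^3e^{-u/2}+4me^{-J/\sqrt m}\le10m^3\exp\big(-\tfrac12\sqrt{un/m}\big).$$
**With Theorem 2.1, this proves Theorem 1.2(a).**

### 3.3 Bias and Mean Squared Error of Estimators

Let $\hat M$ be an estimator as in Corollary 1.3. For $j=1,2$, let $I_j$ indicate that the class of $X_{m+j}$ appears exactly $k$ times in $X^m$. Given $X^m$, these indicators are independent with mean $M_k$. Hence
$$\mathbb E[\hat M-M_k]=\mathbb E[\hat M-I_1],\qquad \mathbb E(\hat M-M_k)^2=\mathbb E[(\hat M-I_1)(\hat M-I_2)].$$
Both integrands on the right are label-invariant and lie in $[-1,1]$. By (1), each expectation changes by at most $2d_{m+2}(p,q)$ between $p$ and $q$. **Theorem 1.1(a) now gives Corollary 1.3.**

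## 4 Evaluating the Bounds

We evaluate our bounds analytically on one explicit family, through three questions.

- **RQ1** (Rate). *How small can the bound on $d_m$ be?*
- **RQ2** (Horizon). *When does a single sample separate the populations?*
- **RQ3** (Accuracy). *How close are their expected frequencies at larger sample sizes?*

**Distributions.** For $S\ge2$ and $x=0,\dots,S-1$, let
$$p_x=\frac2S\sin^2\frac{\pi x}S,\qquad q_x=\frac2S\sin^2\frac{\pi(x+1/2)}S.$$
Chebyshev nodes of this kind are standard in moment matching (e.g., Kong and Valiant, 2017). The function $\sin^{2r}\theta$ is a trigonometric polynomial of degree $r$ in $2\theta$. Hence both vectors sum to one, and their first $S-1$ power sums agree. Put $\delta=\sqrt{m/S^3}$.

**Poisson samples.** We construct tests for a sample of size $\operatorname{Poi}(m/2)$, in which the class counts are independent. That size exceeds $m$ with probability at most $e^{-m/6}$. A label-invariant test, randomized or not, therefore has advantage at most $d_m+e^{-m/6}$.

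Give class $x$ the *position* $\min(x,S-x)$ under $p$, and $\min(x+\frac12,S-x-\frac12)$ under $q$. Each position holds at most two classes. A class at position $j$ has mean count $\lambda_j=(m/S)\sin^2(\pi j/S)$. For an integer $1\le a\le S/4$, concavity of the sine gives
$$|\sqrt{\lambda_j}-\sqrt{\lambda_a}|\ge\delta|j-a|.\tag{4}$$
Indeed, the relevant chords of the sine have slope at least that of the chord over $[\pi/4,\pi/2]$, which exceeds $1/\pi$.

**Parity statistics.** Add an independent uniform $[0,1]$ variable to each of the $S$ counts. Give a class the sign $+1$ if the result exceeds the median of $\operatorname{Poi}(\lambda_a)+\operatorname{Unif}[0,1]$, and $-1$ otherwise. Let $\Pi_a$ be the product of all $S$ signs.

The expected sign $\mu_j$ of a class at position $j$ has the sign of $j-a$, and
$$\mu_a=0,\qquad|\mu_j|\ge1-e^{-\delta^2(j-a)^2/2}.\tag{5}$$
To see this, consider one-sided tests of $\lambda_a$ against $\lambda_j$. The likelihood ratio is monotone, so power minus level is a nonnegative concave function of the level. Its maximum is the total variation distance between the two Poisson laws. Its value at level $1/2$, which is $|\mu_j|/2$, is at least half that maximum. The distance is in turn at least one minus the Hellinger affinity $\exp(-(\sqrt{\lambda_j}-\sqrt{\lambda_a})^2/2)$. Now apply (4).

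**RQ1** (Rate). Let $S\ge4$. Under $p$, some class has position $a$, so $\mathbb E_p\Pi_a=0$. Under $q$, the distances $|j-a|$ belong to $\{\frac12,\frac32,\dots\}$, and each occurs at most four times. The function $g(s)=-\log(1-e^{-s^2/2})$ is decreasing and integrable on $(0,\infty)$. By independence and (5),
$$|\mathbb E_q\Pi_a|\ge e^{-C_0/\delta},\qquad C_0=8\int_0^\infty g(s)\,ds.\tag{6}$$
Thus $d_m\ge\frac12e^{-C_0/\delta}-e^{-m/6}$. If $m\ge C_1S$ for a large constant $C_1$, then $1/\delta\le m/C_1$, and so $d_m\ge\frac14e^{-C_0/\delta}$.

For the remaining cases, consider the event that $S$ draws are all different. It has probability zero under $p$, since $p_0=0$. Under $q$ it has probability
$$S!\prod_xq_x=\frac{4\,S!}{(2S)^S}\ge(2e)^{-S}.$$
This bounds $d_m$ from below for every $m\ge S$. It covers $S<4$, and also $m\le C_1S$, where $S\le\sqrt{C_1}/\delta$. Altogether,
$$d_m\ge c\exp\big(-C\sqrt{S^3/m}\big)\qquad(m\ge S).\tag{7}$$

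**RQ2** (Horizon). Let $S\to\infty$ and $m\ge64C_0^2S^3/\log^2S$, so that $e^{-C_0/\delta}\ge S^{-1/8}$. Put $B=\lfloor\sqrt S\rfloor$ and $K=\lfloor S/(4B)\rfloor$. We use the positions $a=B,2B,\dots,KB$.

In $\Pi_a$, replace the sign of each class with $|j-a|\ge B/2$ by $\operatorname{sgn}(j-a)$. By (5), under either population, the probability that any replacement changes anything is at most $KSe^{-\delta^2B^2/8}=o(1)$.

The modified products involve disjoint sets of classes and are therefore independent. They have mean zero under $p$. Under $q$, their means have the signs $\sigma_a=\operatorname{sgn}\mathbb E_q\Pi_a$ and magnitudes at least $S^{-1/8}$. By Hoeffding's inequality, the test
$$\frac1K\sum_a\sigma_a\Pi_a>\tfrac12S^{-1/8}$$
has both error probabilities at most $\exp(-KS^{-1/4}/8)+o(1)=o(1)$. Hence $d_m\to1$. **Together with (7) and $S=n+1$, this proves Theorem 1.1(b).**

**RQ3** (Accuracy). For $n,u$ as in Theorem 1.2(b), take $S=\lceil(12un)^{1/3}\rceil$. The range of $u$ forces $n>100$, and then $S\le\sqrt{6n}\le n$. Put $\eta=S^2/(6n)\le1$. With $z=\frac2S\sin^2\vartheta$, expand
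$$\binom nkz^k(1-z)^{n-k}=\sum_jb_{k,j}e^{2ij\vartheta}.$$
On the lines $\operatorname{Im}\vartheta=\pm\eta$,
$$|z|+|1-z|\le1+\tfrac2S(\cosh2\eta-1)\le1+6\eta^2/S.$$
Shifting the Fourier integral to these lines and summing by the binomial theorem gives
$$\sum_k|b_{k,j}|\le\exp(6n\eta^2/S-2|j|\eta).$$
We have $f_k^p(n)=S\sum_lb_{k,lS}$ and $f_k^q(n)=S\sum_l(-1)^lb_{k,lS}$. Therefore
$$\sum_{k=1}^n|f_k^p(n)-f_k^q(n)|\le\frac{4Se^{-S^3/(6n)}}{1-e^{-S^3/(3n)}}\le5ne^{-2u}\le e^{-u}.$$
Finally, $S^3\le96un$ and $\log S\ge\frac13\log n$. **The answers to RQ1 and RQ2 now prove Theorem 1.2(b).**

## 5 Discussion

**Beyond linear statistics.** Take $m=n$ and $u=c\log^2n$ in Theorem 1.2(b). Every statistic $\sum_k\beta_k\Phi_k(n)$ with polynomially bounded coefficients then has the same mean under both populations, up to $n^{-\omega(1)}$. One sample nevertheless separates them with probability tending to one.

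**The role of labels.** For the pair in Section 4, (4) shows that the squared Hellinger distance is at least $c/S^2$ under every matching of the classes. Labeled samples of size much larger than $S^2$ therefore separate the pair. A coupling of labeled samples could not give Theorem 1.1(a).

**Extrapolation.** Our hypotheses concern expected frequencies. A single sample reveals these only up to sampling noise, so the results do not extend the $n\log n$ limit on prediction. They are also asymptotic: we determine the order of each threshold, and the sharp constants remain open.

## References

- J. Acharya, H. Das, and A. Orlitsky. Tight bounds on profile redundancy and distinguishability. *NeurIPS*, 2012.
- V. I. Arnold. Hyperbolic polynomials and Vandermonde mappings. *Funct. Anal. Appl.*, 20, 1986.
- I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.
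- I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.
- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.
- Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.
- Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.
- B. Harris. Determining bounds on integrals with applications to cataloging problems. *Ann. Math. Statist.*, 30, 1959.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45, 2017.
- V. P. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. Roy. Soc. Edinburgh A*, 112, 1989.
- M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.
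- S. Lee and M. Böhme. How much is unseen depends chiefly on information about the seen. *ICLR*, 2025. arXiv:2402.05835.
- A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.
- S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39, 2009.
- G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
- P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 40, 2011.
- R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## A Constructing the Path

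The connectedness of sets of sorted vectors with prescribed initial power sums goes back to Arnold (1986) and Kostov (1989). Counting sign changes against moment conditions is classical (Krein and Nudelman, 1977). Here no moments need agree, so we first create exact moment conditions from the zeros of $L$.

We use one elementary estimate. For a probability measure $\mu$ on a closed interval $I\subseteq[0,1]$ and $z\notin I$,
$$\frac{\operatorname{dist}(z,I)}{(1+|z|)^2}\le\Big|\int\frac{d\mu(t)}{z-t}\Big|\le\frac1{\operatorname{dist}(z,I)}.\tag{8}$$
For the lower bound, let $t_0$ be the point of $I$ nearest to $z$. Then $\operatorname{Re}\frac{z-t_0}{z-t}\ge\frac{|z-t_0|^2}{|z-t|^2}$ for all $t\in I$, and we integrate.

*Proof of Lemma 2.2.* Put $h(t)=\sum_x(\mathbf 1_{t<q_x}-\mathbf 1_{t<p_x})$, so that
$$L(z)=\int\frac{h(t)}{z-t}\,dt.$$
Let $E$ be the union of the closed intervals with endpoints $p_x,q_x$. Call its components $E_1<\dots<E_R$ *blocks*. Since both vectors are sorted, an interval with $p_x<q_x$ cannot meet one with $p_{x'}>q_{x'}$. On each block, $h$ therefore has one sign and $|h|\ge1$ almost everywhere. This sign is the direction in which the coordinates of that block must move.

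The integral extends $L$ holomorphically to $\mathbb C\setminus E$. As $\int h=0$, it vanishes at infinity to some order $\nu\ge2$.

**Counting zeros.** Near $E_b$, write $L=L_b+\psi$, where $L_b$ is the integral over $E_b$. The function $\psi$ is holomorphic near $E_b$ and real on the real axis. At the endpoints of $E_b$, $|L_b|\to\infty$. Elsewhere, $|\operatorname{Im}L_b(z)|$ is at least the angle that $E_b$ subtends at $z$. Away from the endpoints, this angle tends uniformly to $\pi$ as $z$ approaches $E_b$, while $\operatorname{Im}\psi\to0$.

Consequently, there is a neighborhood $U$ of $E_b$ such that $L_b+a\psi$ has no zeros in $U\setminus E_b$ for any $a\in[0,1]$. On a small loop around $E_b$, the functions $L$ and $L_b$ thus have the same winding number. This number is $-1$, because $L_b$ has no zeros off $E_b$ by (8) and has a simple zero at infinity. By the argument principle, $L$ has exactly $R-\nu$ zeros in $\mathbb C\setminus E$, counted with multiplicity.

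**Moment conditions.** Let $Z$ be the real polynomial with these zeros, scaled so that $L(z)/Z(z)\sim z^{-R}$ at infinity. It does not vanish on $E$. The difference
$$L(z)-Z(z)\int_E\frac{h(t)/Z(t)}{z-t}\,dt=\int_E\frac{h(t)}{Z(t)}\,\frac{Z(t)-Z(z)}{z-t}\,dt$$
is a polynomial of degree less than $\deg Z$. It vanishes at all zeros of $Z$, with multiplicity, and so is zero. Expanding $L/Z$ at infinity gives
$$\int_Et^j\frac{h(t)}{Z(t)}\,dt=\begin{cases}0,&0\le j\le R-2,\\1,&j=R-1.\end{cases}\tag{9}$$
A nonzero function with at most $R-2$ sign changes cannot be orthogonal to all polynomials of degree at most $R-2$, since one of them matches its signs. Hence $h/Z$ alternates in sign from block to block.

Let $W$ be monic of degree $R-1$, with one root in each gap between blocks. By (9), $Wh/Z$ is a probability density on $E$, and
$$\frac{W(z)L(z)}{Z(z)}=\int_E\frac{W(t)h(t)/Z(t)}{z-t}\,dt.\tag{10}$$

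**The motion.** Start at $p$. In each block, select one coordinate that has not reached its target, and call its value $t_b$. Put $\omega(z)=\prod_b(z-t_b)$, and move the selected coordinates by
$$\dot t_b=Z(t_b)/\omega'(t_b).$$
When one reaches its target, select another from the same block.

The roots of $W$ and $\omega$ interlace, so the numbers $W(t_b)/\omega'(t_b)$ are positive. They sum to one because both polynomials are monic. Thus $\dot t_b$ has the sign of $Z/W$ on $E_b$, which is the sign of $h$. The blocks are disjoint and compact, so all speeds are bounded above and away from zero. The motion therefore continues until a finite time $s^*$ at which some block has no unfinished coordinate.

Define $h_s$ like $h$, with $y(s)$ in place of $p$. Lagrange interpolation gives
$$\frac d{ds}\int_Et^j\frac{h_s(t)}{Z(t)}\,dt=-\sum_b\frac{t_b^j}{\omega'(t_b)}=\begin{cases}0,&0\le j\le R-2,\\-1,&j=R-1.\end{cases}$$
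The function $h_{s^*}/Z$ lives on at most $R-1$ blocks and has one sign on each. It is still orthogonal to polynomials of degree at most $R-2$, so it vanishes. Hence $y(s^*)=q$, and the case $j=R-1$ shows that $s^*=1$.

**The velocity bound.** Since $\deg Z\le R-2$, partial fractions give
$$\sum_b\frac{\dot t_b}{z-t_b}=\frac{Z(z)}{\omega(z)},\qquad\sum_b\dot t_b=0.$$
The path therefore consists of probability vectors. Moreover,
$$\frac Z\omega=L\cdot\frac{W/\omega}{WL/Z}.$$
The numerator $W/\omega$ and, by (10), the denominator $WL/Z$ are Cauchy transforms of probability measures on $[0,1]$. Applying (8) to both completes the proof. ∎

## B Approximating the Gradient

*Proof of Lemma 2.3.* Let $Y$ be the set of values of the coordinates of $y$. By symmetry of $F$, the rule $G(y_x)=\partial_xF(y)$ defines a function on $Y$. Since $0\le\chi\le1$, we have $0\le G\le m$ and $|F(z)|\le(\sum_x|z_x|)^m$ for complex vectors $z$.

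**Divided differences.** Fix $a\in[0,1]$ and put $\rho=\sqrt{a/m}+1/m$. We claim that distinct $t_0,\dots,t_r\in Y$ within distance $\rho$ of $a$ satisfy
$$|G[t_0,\dots,t_r]|\le e^8m\,(e^8/\rho)^r.\tag{11}$$
This is clear for $r=0$. For $r\ge1$, let $\omega(z)=\prod_j(z-t_j)$. Choose one coordinate with each value $t_j$, and replace these coordinates by the roots of $\omega(z)=\varepsilon$. By symmetry, the resulting value of $F$ is a polynomial in $\varepsilon$. Its derivative at zero is
$$\sum_jG(t_j)/\omega'(t_j)=G[t_0,\dots,t_r].$$
For $|\varepsilon|\le\rho^{r+1}$, each root $z$ lies within $\rho$ of some $t_j$, and so $|z-a|\le2\rho$. Considering $a\le1/m$ and $a\ge1/m$ separately,
$$|z|-\operatorname{Re}z\le\min\Big(2|z-a|,\frac{|z-a|^2}{2a}\Big)\le\frac8m.$$
The sum of the roots does not depend on $\varepsilon$. Hence $|F|\le(1+8(r+1)/m)^m\le e^{8(r+1)}$ on this disk. Cauchy's estimate and $\rho\ge1/m$ give (11).

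**Local polynomials.** Let $\kappa=e^{-9}$ and $Y_a=\{t\in Y:|t-a|\le\kappa\rho/2\}$. Let $P_a$ be the Lagrange interpolant of $G$ at the smallest $\min(\ell,|Y_a|)$ points of $Y_a$, with $P_a=0$ if $Y_a$ is empty. The interpolation remainder formula and (11) give
$$|G(t)-P_a(t)|\le e^8me^{-\ell}\qquad(t\in Y_a).\tag{12}$$
Now write $a=\sin^2\alpha$, $z=\sin^2\vartheta$ and $s=\sqrt m(\vartheta-\alpha)$, where $\alpha$ is real and $|\operatorname{Im}\vartheta|\le1$. The sine is $2$-Lipschitz on this strip, so (2) implies
$$|z-a|\le4\rho\max(|s|,|s|^2).\tag{13}$$
With $C_2=4e^8$, Newton's interpolation formula, (11) and (13) yield
$$|P_a(z)|\le e^8m\ell\,(1+C_2|s|+C_2|s|^2)^\ell\le e^8m\ell\,e^{C_2\ell|s|}.\tag{14}$$

**Gluing.** Fix an absolute constant $D$ such that $Ds^2/2\ge C_2s+1$ for all real $s\ge\kappa/8$. Let $\gamma(s)=\sqrt{D\ell/\pi}\,e^{-D\ell s^2}$, and set
$$Q(\sin^2\vartheta)=\int_{\mathbb R}\sqrt m\,\gamma\big(\sqrt m(\vartheta-\alpha)\big)\,P_{\sin^2\alpha}(\sin^2\vartheta)\,d\alpha.$$
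Only finitely many different polynomials $P_a$ occur. The right side is entire, even and $\pi$-periodic in $\vartheta$, so it defines an entire function $Q$.

Let $t=\sin^2\vartheta\in Y$ with $\vartheta$ real. If $|s|\le\kappa/8$, then $t\in Y_a$ by (13), and (12) applies. For the remaining $s$, use (14) together with
$$\int_{|s|>\kappa/8}\gamma(s)e^{C_2\ell|s|}\,ds\le\sqrt2\,e^{-\ell}.$$
Since $\gamma$ integrates to one, we obtain $|G(t)-Q(t)|\le Cm\ell e^{-\ell}$.

On $\Gamma_{1/\sqrt m}$, we have $s=s_0+i$ with $s_0$ real, and $|\gamma(s)|=e^{D\ell}\gamma(s_0)$. Integrating (14) gives $|Q|\le Cme^{C\ell}$. ∎

## C Bounding the Bernstein Coefficients

A bound of this form appears in Vinayak et al. (2019). We include a proof of the version used in Section 3.2. For $j\le n$, the coefficients $\beta_l$ of $T_j(1-2t)$ satisfy
$$\sum_l\beta_l\binom nla^{2(n-l)}b^{2l}=\frac{(a+ib)^{n+j}(a-ib)^{n-j}+(a+ib)^{n-j}(a-ib)^{n+j}}2.$$
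Indeed, both sides are homogeneous of degree $2n$ and equal $\cos2j\theta$ at $(a,b)=(\cos\theta,\sin\theta)$.

Take $a=\sqrt{1-k/n}$ and $b=\sqrt{k/n}\,e^{i\alpha}$. Then $|a\pm ib|^2=1\pm s$ for some $s\in[-1,1]$. The right side has modulus at most
$$\max_{|s|\le1}(1+s)^{(n+j)/2}(1-s)^{(n-j)/2}\le e^{j^2/n},$$
since the maximum is attained at $s=j/n$. Extracting the coefficient of $e^{2ik\alpha}$ gives
$$|\beta_k|\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le e^{j^2/n}.$$
The factor after $|\beta_k|$ is the probability of the mode of a binomial distribution, so it is at least $1/(n+1)$. Hence $|\beta_k|\le(n+1)e^{j^2/n}$. ∎
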